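\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CCC}{\mathcal{C}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}

\title{Ex-Post Group Fairness in Influence Maximization\\ through Rankings and Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For classical influence maximization, the greedy algorithm produces one ranking of the nodes in which every prefix is a $(1-1/e)$-approximation. For the maximin objective over $m$ communities, Becker, D'Angelo, Ghobadi and Gilbert recover the factor $1-1/e$ with a lottery over seed sets. Their lottery depends on the budget, and its guarantee holds only ex ante, that is, in expectation over the draw. We study what can be guaranteed for the seed set that is actually used.

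Our main result is a maximin counterpart of the greedy theorem. There is a single ranking such that, for every $k$, its first $k+O(m\cdot\min\{m,\log(2+k/m)\})$ nodes give every community a $1-1/e$ fraction of the maximin value of the best lottery of expected size $k$. Up to an arbitrarily small additive error, the ranking can be computed in polynomial time. The result holds for arbitrary monotone submodular functions, and $m-1$ additional seeds can be necessary.

We then determine the trade-off between ex-ante and ex-post fairness for budgets much larger than $m$. Fix $0\le\beta\le\alpha\le1$ with $\beta<1$. Any lottery can be replaced by one that preserves an $\alpha$ fraction of every node's coverage in expectation and a $\beta$ fraction of every community's coverage in every draw. It suffices to multiply the budget by $\ln\frac1{1-\beta}+\frac{\alpha-\beta}{1-\beta}$ and to add $O(m)$ seeds, and no smaller factor works for all $m$. Finally, we answer two questions of Becker et al.: the worst-case gap between independent and correlated seeding is exactly $e/(e-1)$, and approximating their set-based problem within a constant above $1-1/e$ is NP-hard.
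\end{abstract}

\section{Introduction}
Information campaigns in social networks usually start from a few selected people, called seeds, and rely on word of mouth to reach the rest. The influence maximization problem of Kempe, Kleinberg and Tardos~\cite{KKT} asks for $k$ seeds that reach as many nodes as possible in expectation. It is approximated by the greedy algorithm, which returns a \emph{ranking} of the nodes. For all $k$ and $\ell$, the first $\ell$ nodes achieve a $1-e^{-\ell/k}$ fraction of the optimum for budget $k$~\cite{NWF}. A campaign can therefore recruit seeds from the top of the list, stop when its funds run out, and resume when new funds arrive.

A large total spread does not prevent some communities from being left out. Fish et al.~\cite{Fish} and Tsang et al.~\cite{Tsang} therefore proposed to maximize the coverage of the worst-off individual or community. Becker, D'Angelo, Ghobadi and Gilbert~\cite{BDGG} showed that this maximin objective, which is inapproximable in general, admits the factor $1-1/e$ if the seed set may be drawn from a lottery. However, a campaign that runs once sees only one draw, and this draw may miss a community entirely. In the experiments of~\cite{BDGG} the drawn sets were often fair as well, but no guarantee of this kind is proved there.

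A small example shows why a fair ranking is not immediate. Take $m$ large communities of equal size. Suppose that there are many \emph{local} nodes, each reaching two members of one community, and many \emph{bridges}, each reaching one member of every community, with no overlaps. If we always choose the best seed for the currently worst-off community, then $\ell$ seeds reach about $2\ell/m$ members of each community, whereas $\ell$ bridges reach $\ell$. One can avoid this mistake by sampling each seed from an optimal fractional solution. But if the bridges are absent, independent sampling needs about $m\ln m$ seeds to touch all communities, and afterwards it falls behind a round-robin choice by a number of seeds that grows like $\sqrt{\ell}$. We show that both losses can be avoided in every network.

\paragraph{Our Contribution.}
Let $\opt_k$ be the maximin value of the best lottery of expected size at most $k$. It is at least the maximin value of any set of $k$ seeds. Our main result, Theorem~\ref{thm:ranking}, gives one ranking such that, for all $k$ and $\ell$, its first $\ell$ nodes cover each of the $m$ communities to an extent of at least
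\[
 \Big(1-\exp\Big(-\frac{\ell-L}{k+L}\Big)\Big)\cdot\opt_k,
 \qquad\text{where } L=O\big(m\cdot\min\{m,\log(2+\ell/m)\}\big).
\]
This is the guarantee of the greedy algorithm with a lag of $L$ seeds. For a constant number of communities the lag is constant. In general it has to be at least $m-1$, so the result is meant for budgets that are large compared with $m$. The ranking can be computed in polynomial time up to an additive error $\eps$, and $L$ does not depend on $\eps$. The proof uses only monotonicity and submodularity.

Our second result describes how much of the advantage of a lottery can be kept when every draw has to be fair. For $0\le\beta\le\alpha\le1$ with $\beta<1$, let
\begin{equation}\label{eq:Gamma}
 \Gamma(\alpha,\beta):=\ln\frac1{1-\beta}+\frac{\alpha-\beta}{1-\beta}.
\end{equation}
For fixed $\alpha$ and $\beta$, Theorem~\ref{thm:tradeoff} turns any given lottery of expected size $k$ into one of expected size $\Gamma(\alpha,\beta)k+O(m)$. In the new lottery, every \emph{node} keeps an $\alpha$ fraction of its coverage in expectation, and every \emph{community} keeps a $\beta$ fraction in every draw. Theorem~\ref{thm:lower} shows that no smaller factor works for all $m$. Setting $\Gamma=1$ gives the worst-case trade-off for an unchanged budget as $k/m\to\infty$:
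\[
 \alpha=1+(1-\beta)\ln(1-\beta),\qquad 0\le\beta\le 1-1/e.
\]

Section~\ref{sec:lower} contains the lower bounds. They also settle two problems left open in~\cite{BDGG}. The worst-case ratio between correlated and independent seeding, placed between $5/4$ and $e/(e-1)$ there, equals $e/(e-1)$. Moreover, the factor $1-1/e$ for computing a lottery is optimal unless $P=NP$.

The algorithms are in Section~\ref{sec:alg}. They run a fractional greedy process in which only $O(m)$ nodes are undecided at any time. The process may later discard an undecided node, while a ranking cannot withdraw a seed. The main difficulty is thus to make every prefix good although it lacks the discarded nodes. We use a reserve of seeds that is chosen for its Nash welfare, together with a discrepancy argument that keeps the loss of each prefix below the value of the reserve.

\paragraph{Further Related Work.}
Maximizing the minimum of $m$ monotone submodular functions with $k$ elements is inapproximable for unrestricted $m$~\cite{Krause}. Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ} obtain the ratio $1-1/e-\eps$ for constant $m$. Udwani~\cite{Udwani} and Tsang et al.~\cite{Tsang} approach $1-1/e$ for $m=o(k/\log^3k)$. The best published condition that we know of is that of Spaeh and Miyauchi~\cite{SM}, who obtain $1-1/e-\eps$ for $k\ge108\,\eps^{-3}m\log m$. Bajpai, Chekuri and Kulkarni~\cite{BCK} give a related rounding procedure with an additive overhead. These algorithms are designed for one given budget or one given vector of targets. Our ranking has ratio $1-1/e-\eps$ simultaneously for all budgets above a threshold of order $\eps^{-1}m\log(1/\eps)$, and it does so against the best lottery.

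Rankings for several submodular functions were studied with the sum of cover times~\cite{AG} and the sum of budgeted values~\cite{ZTG} as objectives. Aggarwal~\cite{Aggarwal} constructs ordered sets that meet deadlines for several translates of one submodular function. Simultaneous ex-ante and ex-post guarantees are known in fair division as ``best of both worlds'' results~\cite{AFSV}. See~\cite{Feige26,ABS} for recent work on subadditive valuations and on committee elections.

Several of our tools have classical origins. Keeping few variables fractional by moving along linear dependencies goes back to Beck and Fiala~\cite{BF} and, for prefixes, to B\'ar\'any and Grinberg~\cite{BG}. Buchbinder and Feldman~\cite{BuF} use a related device to derandomize submodular maximization. Our merging of constraints adapts the technique of Bohus~\cite{Bohus}. Marginal values taken along a list are used in streaming algorithms~\cite{CGQ}, and local search for Nash welfare is used for public goods~\cite{FMS}. We also use exponential weights, as in~\cite{Young}, and Blackwell's approachability argument~\cite{Blackwell}.

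\section{Preliminaries}

\subsection{Influence Maximization}
Let $G$ be a directed graph on a set $V$ of $n$ nodes. We work in the triggering model~\cite{KKT}, which contains the Independent Cascade (IC) and Linear Threshold models. Each node independently declares a random subset of its incoming arcs to be \emph{live}, and we assume that these subsets can be sampled efficiently. For $S\subseteq V$, let $\sigma_v(S)$ be the probability that $v$ is reachable from $S$ along live arcs. We are given a family $\CCC$ of $m\ge1$ nonempty, possibly overlapping \emph{communities} $C\subseteq V$. The \emph{coverage} of $C$ is $\sigma_C(S):=\frac1{|C|}\sum_{v\in C}\sigma_v(S)$.

\paragraph{Further Notation.}
A \emph{utility function} is a monotone submodular function $f:2^V\to\RR_{\ge0}$ with $f(\emptyset)=0$. All $\sigma_v$ and $\sigma_C$ are utility functions. We write $f(T\mid S):=f(S\cup T)-f(S)$ and omit the braces around single nodes. Algorithms access utility functions through oracles that return rationals of polynomial length. For $m$ functions, $f=(f_1,\dots,f_m)$ denotes the vector of values. Inequalities between vectors are meant coordinatewise, $\ones$ is the all-ones vector, and $z^+:=\max\{z,0\}$.

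\subsection{Ex-Ante and Ex-Post Fairness}
A \emph{lottery} $p$ is a distribution over subsets of $V$, and $f(p):=\E_{S\sim p}[f(S)]$. As an input or output, a lottery is a list of sets with their probabilities. For real $k>0$, let $\PPP_k$ be the set of lotteries of expected size at most $k$. The \emph{ex-ante value} of $p$ is $\min_{C}\sigma_C(p)$. Its \emph{ex-post value} is the minimum of $\sigma_C(S)$ over all communities $C$ and all sets $S$ in the support of $p$. As in~\cite{BDGG}, both notions average over the diffusion. The \emph{set-based problem} of~\cite{BDGG} is
\[
 \opt_k:=\max_{p\in\PPP_k}\min_{C\in\CCC}\sigma_C(p).
\]
For general utility functions we likewise put $\opt_k:=\max_{p\in\PPP_k}\min_i f_i(p)$. The \emph{node-based problem} allows only lotteries that select the nodes independently. We denote its optimum by $\opt^{\mathrm{ind}}_k$.

\paragraph{Two Consequences of Submodularity.}
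Let $f$ be a utility function, and let $p$ be a lottery with marginals $x_v:=\Pr_{T\sim p}[v\in T]$. Averaging $f(T)\le f(S)+\sum_{v\in T\setminus S}f(v\mid S)$ over $T\sim p$ gives
\begin{equation}\label{eq:marginals}
 f(p)\le f(S)+\sum_{v\notin S}x_v\,f(v\mid S)\qquad\text{for all }S\subseteq V.
\end{equation}
Next, let $B\subseteq V$ and let $S$ be a list of distinct nodes outside $B$. For $e\in S$, let $w(e)$ be the marginal value of $e$ with respect to $B$ and the nodes preceding $e$ in $S$. Then
\begin{equation}\label{eq:sublist}
 f(B\cup S')\ge f(B)+\sum_{e\in S'}w(e)\qquad\text{for all }S'\subseteq S,\text{ with equality for }S'=S.
\end{equation}

\section{Price of Ex-Post Fairness and Hardness}\label{sec:lower}

\subsection{Price of Ex-Post Fairness}
Ex-post fairness has an additive and a multiplicative cost in seeds. The additive one is immediate.

\begin{observation}\label{obs:isolated}
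If $G$ consists of $m$ isolated nodes and each node is a community, then $\opt_1=1/m$, while every set of fewer than $m$ seeds leaves some community with coverage $0$.
\end{observation}

The multiplicative cost persists when the budget is arbitrarily large compared with $m$.

\begin{theorem}\label{thm:lower}
Let $0\le\beta\le\alpha\le1$, $\beta<1$ and $\eps>0$. There is an $m$ such that for every integer $k\ge1$ there is an IC instance with $m$ disjoint communities and the following property. Every lottery with ex-ante value at least $\alpha\opt_k$ and ex-post value at least $\beta\opt_k$ has expected size at least $(\Gamma(\alpha,\beta)-\eps)k$.
\end{theorem}

We first describe the instance. It has parameters $\delta\in(0,1/2)$ and $\Gamma^*\ge1$. Let $h:=\lceil\Gamma^*/\delta\rceil$ and $N:=\lceil h/\delta\rceil$. There are $N$ disjoint blocks $O_1,\dots,O_N$ of $k$ source nodes each. For every $J\subseteq[N]$ with $|J|=h$ and every tuple in $\prod_{j\notin J}O_j$, we create $hk$ nodes. Each of them has an arc of probability $1$ from each member of the tuple. The nodes created for $J$ form the community $C_J$, so $m=\binom Nh$ does not depend on $k$.

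Seeding a uniformly random block shows that $\opt_k\ge1-h/N\ge1-\delta$. For a seed set $S$, put $z_j:=|S\cap O_j|/k$. Counting the tuples that meet $S$ and the nodes that are seeded directly, we get
\begin{equation}\label{eq:instance}
 \sigma_{C_J}(S)\le1-\prod_{j\notin J}(1-z_j)+\frac{|S|}{hk}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use formula~\eqref{eq:Gamma} for all real first arguments. The function $\Gamma(a,b)$ is affine and increasing in $a$. It is nondecreasing in $b$ for $b\le a$, since its derivative in $b$ is $(a-b)/(1-b)^2$.

Take the above instance with $\Gamma^*:=\Gamma(1,\beta)$, and let $q$ be a lottery as in the statement. We may assume that its expected size is at most $\Gamma^*k$. Put $\beta':=(\beta-2\delta)^+$ and $a(S):=1-\prod_{j\in[N]}(1-z_j)$. We claim that every $S$ in the support of $q$ satisfies
\begin{equation}\label{eq:pointwise}
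 |S|/k\ge(1-\delta)\,\Gamma(a(S),\beta').
\end{equation}
This is clear if $|S|>\Gamma^*k$, because $\Gamma(a(S),\beta')\le\Gamma(1,\beta')\le\Gamma^*$. Otherwise, let $J$ consist of the indices of the $h$ largest $z_j$. Then $z_j\le\Gamma^*/h\le\delta$ for all $j\notin J$. Let $b:=1-\prod_{j\notin J}(1-z_j)$, so that $b<1$ and $b\le a(S)$. The ex-post guarantee and~\eqref{eq:instance} give $b\ge\beta(1-\delta)-\delta$, and hence $b\ge\beta'$. Using $z\ge(1-z)\ln\frac1{1-z}$ and the union bound, we obtain
\[
 \sum_{j\notin J}z_j\ge(1-\delta)\ln\frac1{1-b}
 \qquad\text{and}\qquad
 \sum_{j\in J}z_j\ge1-\prod_{j\in J}(1-z_j)=\frac{a(S)-b}{1-b}.
\]
Thus $|S|/k\ge(1-\delta)\Gamma(a(S),b)$, which implies~\eqref{eq:pointwise}.

The ex-ante guarantee and~\eqref{eq:instance} give $\E_{S\sim q}[a(S)]\ge\alpha(1-\delta)-\delta\ge\alpha-2\delta$. Taking expectations in~\eqref{eq:pointwise}, we see that the expected size of $q$ is at least $(1-\delta)\Gamma(\alpha-2\delta,\beta')k$. The theorem follows by choosing $\delta$ small enough.
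\end{proof}

The case $\alpha=\beta$ shows that $tk$ deterministic seeds cannot in general guarantee more than $(1-e^{-t})\opt_k$. This is the curve that our ranking follows. The same instance determines the value of correlation.

\begin{corollary}\label{cor:gap}
For every integer $k\ge1$, the supremum of $\opt_k/\opt_k^{\mathrm{ind}}$ over all IC instances and community structures is $e/(e-1)$.
\end{corollary}
\begin{proof}
Becker et al.~\cite{BDGG} derive $\opt_k\le\frac e{e-1}\opt_k^{\mathrm{ind}}$ from the correlation gap~\cite{ADSY}. For the converse, take the instance with $\Gamma^*=1$. Suppose that the nodes are seeded independently with probabilities $x_v$ of sum at most $k$, and put $z_j:=\frac1k\sum_{v\in O_j}x_v$. By independence, $C_J$ has expected coverage at most $1-\prod_{j\notin J}(1-z_j)+\delta$. If $J$ indexes the $h$ largest $z_j$, then the other $z_j$ are at most $\delta$ and have sum at most $1$. Hence $\opt_k^{\mathrm{ind}}\le1-e^{-1/(1-\delta)}+\delta$, while $\opt_k\ge1-\delta$. Now let $\delta\to0$.
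\end{proof}

\subsection{Hardness}
A lottery may mix small and large sets, so the hardness of maximum coverage for one budget does not apply to it directly. We use the following theorem of Dinur and Steurer~\cite{DS} instead. For every fixed $\delta>0$, it is NP-hard to approximate set cover on $\nu$ elements within a factor of $(1-\delta)\ln\nu$.

\begin{theorem}\label{thm:hardness}
Let $\eps\in(0,1/e)$. Unless $P=NP$, no deterministic polynomial-time algorithm approximates the set-based problem within $1-1/e+\eps$. This holds even in the IC model with one community and all arc probabilities equal to $1$.
\end{theorem}
\begin{proof}
Suppose that there is such an algorithm. Consider a set cover instance with $\nu$ elements and optimum $k$. We may assume that $k$ is known, by trying all values. We build a cover in rounds. In each round, we create a node for every set and for every uncovered element, with arcs from the sets to their elements. The element nodes form the community, so $\opt_k=1$.

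Let $u(S)$ be the fraction of the community that $S$ does not reach. The algorithm returns $p\in\PPP_k$ with $\E_{S\sim p}[u(S)]\le1/e-\eps$. Jensen's inequality gives $\E_{S\sim p}[e^{-|S|/k}]\ge1/e$. We can therefore find a set $S$ in the support of $p$ with $u(S)\le e^{-t}-\eps$, where $t:=|S|/k$. It follows that $t\le\ln(1/\eps)$ and
\[
 u(S)\le e^{-t}(1-\eps)\le e^{-t-\eps}\le e^{-(1+\xi)t},\qquad\text{where }\xi:=\eps/\ln(1/\eps).
\]
We replace each element node in $S$ by a set containing it, and add the resulting sets to the cover.

Every round covers a new element. At least one element is uncovered before the last round, so the values $t$ of all earlier rounds sum to at most $\ln\nu/(1+\xi)$. The cover thus has at most $k\big(\ln\nu/(1+\xi)+\ln(1/\eps)\big)$ sets. Instances with bounded $\nu$ can be solved exactly, so $P=NP$ follows.
\end{proof}

\section{Approximation Algorithms}\label{sec:alg}
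We begin with three tools that both algorithms use.

\paragraph{Approximating the Coverage.}
Sample $O(\eps^{-2}(n+\log\delta^{-1}))$ graphs of live arcs, and let $\tilde\sigma_v(S)$ be the fraction of them in which $S$ reaches $v$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\tilde\sigma_v(S)-\sigma_v(S)|\le\eps$ for all $v$ and $S$; see~\cite{BDGG}. The functions $\tilde\sigma_v$ and their averages over communities are utility functions that can be evaluated exactly. Running our algorithms on them changes each guarantee by at most $2\eps$. We therefore assume exact oracles from now on.

\paragraph{Balancing via Exponential Weights.}
Fix $\eps\in(0,1)$, and let $\gamma:=\lceil\ln(2m)/\eps\rceil$ and $\eta:=1/\lceil\gamma/\eps\rceil$. A \emph{balancing process} has a \emph{credit} $c\in\RR^m$ and a \emph{time} $t$, both initially zero. In each step it is offered a finite nonempty family of \emph{options} $u\in[0,1]^m$. Let $\lambda$ be the probability vector with $\lambda_i$ proportional to $e^{-\gamma c_i}$. The process selects an option $u$ for which $\lambda\cdot u$ is at least $1-\eps/2$ times the maximum. This tolerance allows us to compute $\lambda$ with finite precision. Then the time advances by some $\Delta\in(0,\eta]$, and the credit grows by at least $\Delta u$.

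\begin{lemma}\label{lem:balance}
Let $\tau\in[0,1]$ and $\kappa>0$. Suppose that at the start of every step before time $t$ there are coefficients $a_u\ge0$ for the options with $\sum_ua_u\le\kappa$ and $c+\sum_ua_uu\ge\tau\ones$. Then at time $t$ we have $\min_ic_i\ge(1-e^{-t/\kappa})\tau-2\eps$.
\end{lemma}
\begin{proof}
Let $\Phi(c):=-\gamma^{-1}\ln\big(\frac1m\sum_ie^{-\gamma c_i}\big)$. This function is nondecreasing and satisfies $\Phi(0)=0$ and $\Phi(c)\le\min_ic_i+\eps$. The entropy of $\lambda$ equals $\ln m+\gamma(\lambda\cdot c-\Phi(c))$ and is at most $\ln m$. Hence $\lambda\cdot c\le\Phi(c)$.

Taking the inner product of the hypothesis with $\lambda$, we see that the selected option satisfies $\lambda\cdot u\ge(1-\eps/2)(\tau-\Phi(c))^+/\kappa$. Since $\gamma\Delta u_i\le\eps$, we have $e^{-\gamma\Delta u_i}\le1-(1-\eps/2)\gamma\Delta u_i$. So the step increases $\Phi$ by at least
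\[
 (1-\eps/2)\,\Delta\,\lambda\cdot u\ge(1-\eps)\,\Delta\,(\tau-\Phi(c))^+/\kappa .
\]
It therefore multiplies $(\tau-\Phi)^+$ by at most $e^{-(1-\eps)\Delta/\kappa}$. At time $t$ we get $\Phi(c)\ge(1-e^{-(1-\eps)t/\kappa})\tau$. By concavity, this is at least $(1-\eps)(1-e^{-t/\kappa})\tau$.
\end{proof}

The selection rule uses neither $\tau$ nor $\kappa$. One run can thus be compared with the optimal lotteries for all budgets.

\paragraph{Fractional Lists.}
Let $f=(f_1,\dots,f_m)$ be utility functions and let $B\subseteq V$. A \emph{fractional list} over $B$ is a list $S$ of distinct nodes outside $B$, in which each entry $e$ has a \emph{mass} $y_e\in(0,1]$. An entry is \emph{fixed} if $y_e=1$ and \emph{pending} otherwise. Its \emph{weight} $w(e)\in\RR^m_{\ge0}$ is its vector of marginal values with respect to $B$ and all preceding entries, regardless of their masses. For $v\notin B\cup S$ we put $w(v):=f(v\mid B\cup S)$. The \emph{value} of the list is $\val:=\sum_{e\in S}y_ew(e)$. For every lottery $p$ with marginals $x$, inequalities~\eqref{eq:marginals} and~\eqref{eq:sublist} give
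\begin{equation}\label{eq:key}
 f(p)\le f(B)+\val+\sum_{e\text{ pending}}w(e)+\sum_{v\notin B\cup S}x_v\,w(v).
\end{equation}
We call the vectors $w(e)$ and $w(v)$ in these two sums the \emph{node options}. We modify the list by three operations.
\begin{description}
\item[Raise.] Take a pending entry $v$, or append a node $v\notin B\cup S$ with mass $0$. Add some $\Delta\in(0,1-y_v]$ to its mass. This increases $\val$ by $\Delta w(v)$.
\item[Exchange.] Take a nonzero vector $d$, indexed by the pending entries, with $\sum_ed_ew(e)=0$. Change its sign if necessary so that $\sum_ed_e\le0$. Move $y$ in direction $d$ until some pending mass reaches $0$ or $1$, and delete the entries of mass $0$.
\item[Round.] Round all masses up to multiples of a small number $\zeta$, where $\eta/\zeta$ is an integer.
\end{description}
By submodularity, \emph{the weight of an entry never decreases while it stays in the list}. Hence no operation decreases $\val$. An exchange reduces the number of pending entries and does not increase the total mass. Fixed entries stay fixed. A node that is deleted and later appended again counts as a new entry.

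Rounding serves only to keep the numbers short. Our algorithms round once per step, and their number of steps has a polynomial bound that does not depend on $\zeta$. We can thus choose $1/\zeta$ polynomially large so that rounding adds a total mass of less than $1$ during the whole run.

\subsection{Choosing Lotteries with Fair Draws}
If the budget is known, we can simply accept the pending entries at the end.

\begin{lemma}\label{lem:fixed}
Let $f_1,\dots,f_m$ be utility functions, and let $\tau_1,\dots,\tau_m\ge0$ be given targets such that some $p\in\PPP_k$ has $f_i(p)\ge\tau_i$ for all $i$. For any integer $K\ge0$ and any $\eps\in(0,1)$, one can compute a set $S$ with $|S|\le K+m$ and
\[
 f_i(S)\ge\big(1-e^{-K/(k+m)}-2\eps\big)\tau_i\qquad\text{for all }i,
\]
in time polynomial in the input size and $1/\eps$.
\end{lemma}
\begin{proof}
If $K\ge n$, return $V$. For every $i$ such that a single node achieves the target $\tau_i$, put such a node into the output and remove $f_i$. Let $m'$ functions remain. If $m'=0$, we are done. Otherwise, divide each of them by its target, so that all marginal values lie in $[0,1]$.

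Run a balancing process until time $K$ on an initially empty fractional list over $B=\emptyset$, with credit $c:=\val$. The options are the node options and the zero vector. If node $v$ is selected, raise it by $\Delta:=\min\{\eta,1-y_v,K-t\}$. If the zero vector is selected, only advance the time by $\min\{\eta,K-t\}$. If there are now $m'+1$ pending entries, then their weights are linearly dependent, and we perform an exchange. Finally, round. A step shorter than $\eta$ fixes a node or is the last one, so there are at most $K/\eta+n+1$ steps.

By~\eqref{eq:key}, Lemma~\ref{lem:balance} applies with $\tau=1$ and $\kappa=k+m$. By~\eqref{eq:sublist}, the set of all entries of the final list has value at least $c$. The total mass is less than $K+1$, so at most $K$ entries are fixed. At most $m'$ entries are pending, and at most $m-m'$ nodes were chosen at the start.
\end{proof}

We now match Theorem~\ref{thm:lower}. The new lottery combines a random part of a draw from the old one with a set given by Lemma~\ref{lem:fixed}.

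\begin{theorem}\label{thm:tradeoff}
Fix $0\le\beta\le\alpha\le1$ with $\beta<1$, and let $s:=\ln\frac1{1-\beta}$. For every $p\in\PPP_k$ there is a lottery $q$ such that
\begin{enumerate}
\item $\sigma_v(q)\ge\alpha\,\sigma_v(p)$ for every node $v$;
\item $\sigma_C(S)\ge\beta\,\sigma_C(p)$ for every $C\in\CCC$ and every $S$ in the support of $q$;
\item the expected size of $q$ is at most $\Gamma(\alpha,\beta)k+(s+1)(m+1)+2$.
\end{enumerate}
If every draw of $p$ has size at most $k$, then the size bound holds for every draw of $q$. Given $p$ and $\eps,\delta\in(0,1)$, and for rational $\alpha,\beta$, one can compute with probability at least $1-\delta$ a lottery that satisfies 1 and 2 up to an additive $\eps$ and satisfies 3. The running time is polynomial in the input size, $1/\eps$ and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
Let $\theta:=(\alpha-\beta)/(1-\beta)\in[0,1]$, so that $\Gamma(\alpha,\beta)=s+\theta$. Draw $S\sim p$ and arrange it in a cycle. Let $T$ consist of $\lceil\theta|S|\rceil$ consecutive nodes, starting at a uniformly random position. Each node of $S$ lies in $T$ with probability at least $\theta$. Hence~\eqref{eq:sublist} gives $\mu_v:=\E[\sigma_v(T)]\ge\theta\sigma_v(p)$. The distribution of $T$ has polynomial support. Define
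\[
 g_v(D):=\E[\sigma_v(T\cup D)]-\mu_v\qquad\text{and}\qquad b_v:=(\sigma_v(p)-\mu_v)^+ .
\]
Each $g_v$ is a utility function with values in $[0,1]$, and $g_v(p)\ge b_v$ by monotonicity.

For $z\in\RR^V_{\ge0}$, apply Lemma~\ref{lem:fixed} with $K:=\lceil s(k+m+1)\rceil$ to $m+1$ functions. These are the $\sigma_C$ with targets $\sigma_C(p)$, and $z\cdot g$ with target $z\cdot b$. Writing $a:=(\beta-2\eps)^+b$, we obtain a set $D(z)$ with
\[
 |D(z)|\le K+m+1,\qquad \sigma_C(D(z))\ge\beta\sigma_C(p)-2\eps\ \text{ for all }C,\qquad z\cdot g(D(z))\ge z\cdot a .
\]
Let $z^0:=0$ and $M:=\lceil n/\eps^2\rceil$. For $j=1,\dots,M$, put $D_j:=D(z^{j-1})$ and $z^j:=(z^{j-1}+a-g(D_j))^+$. Since $z^{j-1}\cdot(a-g(D_j))\le0$, we have $\|z^j\|_2^2\le\|z^{j-1}\|_2^2+n$. Therefore
\[
 \frac1M\sum_{j=1}^M\big(a-g(D_j)\big)\le\frac{z^M}M\le\sqrt{n/M}\,\ones\le\eps\ones .
\]

Let $q$ be the distribution of $T\cup D_j$, where $j\in[M]$ is uniform and independent of $T$. Property 2 holds up to $2\eps$ by monotonicity. The size bounds follow from $|T|\le\theta|S|+1$ and the bound on $|D_j|$. For every node $v$,
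\[
 \sigma_v(q)\ge\mu_v+a_v-\eps\ge(1-\beta)\mu_v+\beta\sigma_v(p)-3\eps\ge\alpha\sigma_v(p)-3\eps .
\]
Rescaling $\eps$ proves the algorithmic statement.

For the exact statement, let $\eps\to0$. There are finitely many seed sets, so property 2 holds exactly once $\eps$ is small enough. Any limit point of the resulting lotteries has all three properties.
\end{proof}

Applied to an optimal $p$, the theorem gives ex-ante value $\alpha\opt_k$ and ex-post value $\beta\opt_k$. For $\alpha>1-1/e$, the need for a suitable $p$ as input cannot be removed in view of Theorem~\ref{thm:hardness}.

\subsection{Choosing One Ranking for All Budgets}
We turn to the main result. For $\ell\ge1$, define
\[
 L(\ell):=122\,m\cdot\min\big\{m,\lceil\log_2(2+\ell/m)\rceil\big\}.
\]

\begin{theorem}\label{thm:ranking}
Let $f_1,\dots,f_m:2^V\to[0,1]$ be utility functions. There is an ordering $v_1,\dots,v_n$ of $V$ such that, for all $\ell\in[n]$ and all real $k>0$,
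\[
 \min_{i\in[m]}f_i(\{v_1,\dots,v_\ell\})\ge\Big(1-\exp\Big(-\frac{\ell-L(\ell)}{k+L(\ell)}\Big)\Big)\cdot\opt_k .
\]
Given value oracles, an ordering that satisfies these inequalities up to an additive $\eps$ can be computed deterministically in time polynomial in the input size and $1/\eps$. For the functions $\sigma_C$, it can be computed with probability at least $1-\delta$, in time that is also polynomial in $\log(1/\delta)$.
\end{theorem}

In particular, a prefix of length $\ell\ge k+2L(\ell)$ achieves $(1-1/e)\opt_k$, and the prefix of length $k$ achieves $(1-1/e-2L(k)/k)\opt_k$. In influence maximization we have $\opt_k\ge k/n$ for $k\le n$, so for $k\ge1$ the additive error can be made relative.

\paragraph{A Reserve of Seeds.}
The list in Lemma~\ref{lem:fixed} is good at all times, but its value at a given time relies on entries that may be deleted later. We cover this loss with a set of seeds compared with which every further node is small. Below we use the convention $0/0=0$.

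\begin{lemma}\label{lem:reserve}
Given utility functions $f_1,\dots,f_m$ and an integer $H\ge1$, one can compute, in time polynomial in the input size and $H$, a set $Z$ with $|Z|\le(4H+1)m$ and
\[
 \sum_{i=1}^m\frac{f_i(v\mid Z)}{f_i(Z)}\le\frac1H\qquad\text{for all }v\in V.
\]
Moreover, $f_i(Z)>0$ unless $f_i$ is identically zero.
\end{lemma}
\begin{proof}
We ignore functions that are identically zero. Let $Z_0$ consist of one most valuable node for each function. Start with $Z=Z_0$ and apply the following rules as long as possible.
\begin{itemize}
\item Add a node $v$ with $\sum_if_i(v\mid Z)/f_i(Z)>1/H$.
\item Delete a node $v\in Z\setminus Z_0$ with $\sum_if_i(v\mid Z\setminus v)/f_i(Z\setminus v)<1/(2H)$.
\end{itemize}
Since $Z_0$ is never touched, each ratio in these sums is at most $1$. On $[0,1]$ we have $2x/3\le\ln(1+x)\le x$. So an addition increases $\sum_i\ln f_i(Z)$ by more than $2/(3H)$, and a deletion decreases it by less than $1/(2H)$. There are never more deletions than additions, and $f_i(V)\le nf_i(Z_0)$. Hence there are at most $6Hm\ln n$ additions.

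At termination the claimed inequality holds, and no node can be deleted. For $v\in Z\setminus Z_0$ we have $f_i(Z)\le2f_i(Z\setminus v)$. Submodularity gives $\sum_{v\in Z}f_i(v\mid Z\setminus v)\le f_i(Z)$. Therefore
\[
 \frac{|Z\setminus Z_0|}{2H}\le\sum_i\sum_{v\in Z\setminus Z_0}\frac{2f_i(v\mid Z\setminus v)}{f_i(Z)}\le2m. \qedhere
\]
\end{proof}

\paragraph{The Algorithm.}
We run a single balancing process and divide it into \emph{phases}. The list $B$ holds the nodes ranked so far and is initially empty. Between phases we maintain $c\le f(B)$. A phase that starts at time $t_0$ has the parameters
\[
 h:=2\min\{m,\lceil\log_2(2+t_0/m)\rceil\}\qquad\text{and}\qquad\Lambda:=20mh .
\]

\emph{Start of a phase.} Apply Lemma~\ref{lem:reserve} with $H=4h$ to the functions $f_i(\cdot\mid B)$ on $V\setminus B$, and append the resulting set $Z$ to $B$. For this new $B$, call $r:=f(B)-c$ the \emph{reserve}. Both $B$ and $r$ stay unchanged until the phase ends. The vector $r$ is at least the marginal value contributed by $Z$. Consequently, every weight $w(e)$ in a fractional list over $B$ satisfies
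\begin{equation}\label{eq:small}
 \sum_{i=1}^m\frac{w_i(e)}{r_i}\le\frac1{4h},
\end{equation}
and $w_i(e)=0$ whenever $r_i=0$. Start an empty fractional list $S$ over $B$, and set $\rho:=0$. During the phase, the credit is
\begin{equation}\label{eq:credit}
 c=f(B)-\Big(1-\frac\rho{2\Lambda}\Big)r+\val,\qquad\text{where }0\le\rho\le\Lambda .
\end{equation}
At time $t_0$ this agrees with the previous credit.

\emph{Checkpoints and guards.} The times $t_0+m,t_0+2m,\dots$ within the phase are its \emph{checkpoints}. At a checkpoint $a$, we record $u^a(e):=w(e)$ for the entries $e$ currently in $S$. We set $u^a(e):=0$ for all other entries, past or future. For each $i\in[m]$ we keep a set $A_i$ of checkpoints, called the \emph{guards} of $i$. It is empty at the start of the phase, and each new checkpoint joins it with \emph{size} $1$. Two guards $a,b\in A_i$ are \emph{close} if
\[
 \sum_{e\text{ pending}}\big|u_i^a(e)-u_i^b(e)\big|\le\frac{r_i}{2h},
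\]
where the sum ranges over the currently pending entries. To \emph{merge} them, we remove the guard of smaller size from $A_i$, breaking ties arbitrarily, and add its size to that of the other. Sizes are kept separately for each $i$.

\emph{A step.} The options are the node options and the \emph{reserve option} $r/(2\Lambda)$.
\begin{enumerate}
\item Select an option by the rule of the balancing process. Raise the selected node by $\Delta$, or add $\Delta$ to $\rho$ if the reserve option is selected. Here $\Delta\le\eta$ is as large as possible without passing a checkpoint or violating $y_v\le1$ or $\rho\le\Lambda$.
\item If there are now $4m+1$ pending entries, merge close guards for every $i$ as long as possible. Then perform an exchange whose direction $d$ also satisfies
\begin{equation}\label{eq:guard}
 \sum_{e\text{ pending}}d_e\,u_i^a(e)=0\qquad\text{for all }i\in[m]\text{ and }a\in A_i .
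\end{equation}
\item Round. If the current time is a checkpoint, record it.
\end{enumerate}

\emph{End of a phase.} The phase ends after a step if (i) $\rho=\Lambda$, or (ii) $h<2m$ and the phase has had $2^h$ checkpoints, or (iii) $t\ge n$. We then append all entries of $S$ to $B$ in their order. By~\eqref{eq:sublist} and~\eqref{eq:credit}, the new $B$ satisfies $c\le f(B)$. In case (iii), we append the remaining nodes in any order and output $B$. Otherwise the next phase starts.

\paragraph{Analysis.}
We first check that the guards leave room for an exchange.

\begin{lemma}\label{lem:exchange}
A direction $d$ as required in item 2 always exists. Hence at most $4m$ entries are pending at the end of every step. The algorithm runs in polynomial time.
\end{lemma}
\begin{proof}
Let $e$ be a pending entry and let $a<b$ be checkpoints. If $e$ was in the list at time $a$, then it has been there ever since, and its weight has not decreased. Otherwise $u^a(e)=0$. Applying this to both checkpoints gives $0\le u^a(e)\le u^b(e)\le w(e)$.

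Order the guards of $i$ by time. The sums in the definition of closeness, taken for consecutive guards, then telescope to at most $W_i:=\sum_{e\text{ pending}}w_i(e)$. After merging, each of these sums exceeds $r_i/(2h)$. Hence $|A_i|\le1+2hW_i/r_i$. This also holds if $r_i=0$, since all guards of $i$ are close in that case. By~\eqref{eq:small}, the number of homogeneous linear equations imposed on $d$ is at most
\[
 m+\sum_i|A_i|\le2m+2h\cdot\frac{4m+1}{4h}<4m+1 .
\]
So there is a nonzero solution.

Every phase except the last has duration at least $m$, and the final time is at most $n+1$. There are thus $O(n)$ phases and checkpoints. A step shorter than $\eta$ fixes a node, reaches a checkpoint or ends a phase. Each node is fixed at most once, so there are $O(n/\eta)$ steps. Each step performs at most one exchange, on numbers of polynomial length.
\end{proof}

Call an entry a \emph{survivor} if it is in $S$ at the end of its phase. For a checkpoint $a$, let $P_a$ consist of the list $B$ of its phase, followed by the survivors that were already in $S$ at time $a$. New entries are only ever appended, so $P_a$ is a prefix of the output. The next lemma is the central step.

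\begin{lemma}\label{lem:prefix}
For every checkpoint $a$, the vector $f(P_a)$ is at least the credit at time $a$.
\end{lemma}
\begin{proof}
Fix $i$ and consider the phase containing $a$. Let $X_e=1$ for survivors and $X_e=0$ for all other entries, and regard deleted entries as having mass $0$. For a checkpoint $b$, at any moment after it has been recorded, let
\[
 R_b:=\sum_eu_i^b(e)\,(X_e-y_e),
\]
where $y$ denotes the current masses. Only pending entries contribute to this sum, because $X_e=y_e$ for fixed and for deleted entries. We claim that
\begin{equation}\label{eq:loss}
 R_a\ge-r_i/2\qquad\text{at time }a.
\end{equation}

Suppose first that $h=2m$. There are at most $4m$ pending entries, and each has $w_i(e)\le r_i/(8m)$ by~\eqref{eq:small}. This gives~\eqref{eq:loss}.

Now suppose that $h<2m$, so that the phase has at most $2^h$ checkpoints. We use three facts.
\begin{itemize}
\item While $b\in A_i$, the quantity $R_b$ does not increase. Indeed, raising and rounding only increase masses, and exchanges preserve $R_b$ by~\eqref{eq:guard}.
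\item At the moment when $b$ is merged into $b'$, we have $R_b\ge R_{b'}-r_i/(2h)$. This follows from closeness and $|X_e-y_e|\le1$.
\item At the end of the phase $R_b\ge0$, since all entries that are still pending survive.
\end{itemize}
Follow the guard $a$ from time $a$ to the end of the phase. Whenever the guard being followed is removed, continue with the guard into which it is merged. Each such switch at least doubles the size, and sizes are at most $2^h$. There are thus at most $h$ switches. The three facts show that $R_a\ge-h\cdot r_i/(2h)$ at time $a$, which is~\eqref{eq:loss}.

Finally, apply~\eqref{eq:sublist} to the list at time $a$. With all quantities taken at that time,
\[
 f_i(P_a)\ge f_i(B)+\sum_eX_eu_i^a(e)=f_i(B)+\val_i+R_a\ge f_i(B)+\val_i-\frac{r_i}2\ge c_i .
\]
The last inequality follows from~\eqref{eq:credit} and $\rho\le\Lambda$.
\end{proof}

It remains to count seeds. There may be many phases, each with its own set $Z$. However, a phase of type (i) pays for its additional seeds with the time that it spends on the reserve option.

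Call a time a \emph{mark} if it is a checkpoint or the start of a phase. If a mark $a$ is not a checkpoint, let $P_a$ be the list $B$ just before the new set $Z$ is appended. Then $f(P_a)$ is at least the credit at time $a$ for every mark $a$.

\begin{lemma}\label{lem:length}
If $a$ is a mark of a phase with parameter $\Lambda$, then $|P_a|\le a+3\Lambda+1$.
\end{lemma}
\begin{proof}
Consider any phase, with parameters $h'$ and $\Lambda'$. At the end of each step, its set $Z$ and its pending entries together have at most $(16h'+1)m+4m\le\Lambda'$ nodes. The number of its fixed entries is at most the time spent on node options in this phase, plus the mass added by rounding. Rounding contributes less than $1$ over the whole run, and we set it aside.

A phase that ends by (i) has spent time $\Lambda'$ on the reserve option. The number of nodes that it ranks is therefore at most its duration. A phase that ends by (ii) ranks at most $\Lambda'$ nodes more than its duration. After such a phase the time is at least $2^{h'}m$, so the parameter $h$ of the next phase ending by (ii) is at least $2h'$. Parameters never decrease, so the earlier phases of this type have a total excess of at most $2\Lambda$. The part of the current phase up to time $a$ has an excess of at most $\Lambda$.
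\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ranking}]
Fix $\ell$ and $k$, and write $L:=L(\ell)$. The claim is trivial for $\ell\le L$, so let $\ell>L$. Every phase that starts by time $\ell$ has $\Lambda\le\Lambda^*:=\frac{20}{61}L$. Since $L\ge122m$, we have
\[
 3\Lambda^*+m+1\le L\qquad\text{and}\qquad2\Lambda^*+4m\le L .
\]
The process runs at least until time $n$ and never advances by more than $m$ without reaching a mark. So there is a mark $a\in[\ell-L,\ell-L+m]$. Lemma~\ref{lem:length} gives $|P_a|\le\ell$.

Let $p\in\PPP_k$ be an optimal lottery, with marginals $x$. By~\eqref{eq:key} and~\eqref{eq:credit}, at the start of each step before time $a$ we have
\[
 \opt_k\cdot\ones\le f(p)\le c+2\Lambda\cdot\frac r{2\Lambda}+\sum_{e\text{ pending}}w(e)+\sum_{v\notin B\cup S}x_v\,w(v).
\]
The coefficients of the options sum to at most $2\Lambda^*+4m+k\le k+L$. We apply Lemma~\ref{lem:balance} with $\tau=\opt_k$ and $\kappa=k+L$. Since $f(P_a)$ is at least the credit at time $a$, it follows that
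\[
 \min_if_i(\{v_1,\dots,v_\ell\})\ge\min_if_i(P_a)\ge\big(1-e^{-(\ell-L)/(k+L)}\big)\opt_k-2\eps .
\]
Rescaling $\eps$ proves the algorithmic statement, and sampling gives the statement for the functions $\sigma_C$. Finally, $L$ does not depend on $\eps$, and there are finitely many orderings. One of them is therefore returned for arbitrarily small $\eps$, and this ordering satisfies the inequalities exactly.
\end{proof}

\section{Conclusion}
When the budget is large compared with the number of communities, the factor $1-1/e$ for maximin fairness can be approached without a lottery and without knowing the budget. One ranking follows the curve of the greedy algorithm for all communities, with an additive lag. Lotteries can be fairer ex ante than any fixed seed set, and the function $\Gamma$ describes how much of this advantage is compatible with fairness in every draw in the worst case.

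Our bound on the lag exceeds the lower bound of Observation~\ref{obs:isolated} by a factor of order $\min\{m,\log(2+\ell/m)\}$. We do not know whether a lag of $O(m)$ is always possible. We have not optimized the constant in $L$ or evaluated the algorithm experimentally. It also remains open to determine the trade-off for each fixed $m$, since the number of communities in Theorem~\ref{thm:lower} grows as $\eps\to0$.

\end{document}
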